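# Uniqueness of Minimum Pseudodistance Regression When the Single Index Model Is Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimum pseudodistance (γ-divergence) estimators of the single index model solve redescending equations, so it is not clear what they estimate when the model is only an approximation. We prove that, for 0 < γ ≤ 0.9, the population equations have exactly one solution at every log-concave joint law of the response and the regressors. This holds in every dimension, without linearity, independence or symmetry. Under the same conditions, the sample equations eventually have exactly one root with average weight at least 1/6, and this root is consistent and asymptotically normal. Some restriction on γ is necessary: for every γ ≥ 5/3, one explicit bivariate log-concave law has two optimal fits with slopes of opposite sign. The restriction disappears for centrally symmetric log-concave laws, and for linear models with independent errors whose density has a convex reciprocal. The main tool is a variance inequality obtained from the Monge–Ampère equation of the moment map. The exact threshold between 0.9 and 5/3 is left open.

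**Keywords:** minimum divergence methods; robust regression; single index model; log-concavity; uniqueness

## 1. Introduction

Toma and Fulga [1] estimate the single index model of Sharpe [2] by minimizing a pseudodistance, also known as the type-0 or γ-divergence [3,4]. Observations with large residuals receive exponentially small weights, and a parameter γ balances robustness against efficiency.

The criterion is not concave. The consistency theorem in [1] therefore assumes both the normal linear model and a separation condition on the root. In applications, returns are skewed, their dependence on the index is not exactly linear, and their volatility varies with the index. Least squares still has a unique target in such cases. We ask whether the robust method has one too.

This question is old for redescending estimators. Freedman and Diaconis [5] showed that non-uniqueness causes inconsistency. Positive results cover location models [6], correctly specified regressions with independent unimodal errors [7], and location and scatter under certain symmetries [8]. In convex geometry, the (B)-theorem and its extensions [9–11] give concavity properties for weights that decay in every direction. Regression weights see only the residual, so those results do not apply. We know of no earlier uniqueness theorem for redescending regression over all log-concave joint laws.

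We show that the answer depends on γ but can be given uniformly in the dimension. At log-concave laws there is exactly one root whenever γ ≤ 0.9, and there can be several for each γ ≥ 5/3. The first range contains every tuning whose slope efficiency at the normal model, $(2\gamma+1)^{3/2}/(\gamma+1)^3$, is at least 69%. It includes the value 0.5 used for the efficient frontiers in [1], while the value 2 in Table 1 of [1] lies in the second range. We also obtain uniqueness for density power divergence regression with tuning parameter at most 0.8, and a log-concave counterexample for the least median of squares.

The proof reduces the problem to a variance inequality in the plane. It combines the $L^2$ method of [9,12] with the Hessian of the moment map [13], which is a Stein kernel [14]. Inequality (A3) below, without its second term, and its use for quadratic forms come from work of Chen and Klartag [15] and Letwin [16] on the thin-shell and KLS problems. We retain that extra term, which the pseudodistance weight produces, and combine it with a variance bound that treats the residual direction separately. The symmetric case uses a Busemann-type argument [17,18]. The counterexample was suggested by Brehm's non-convex cross-section bodies [19].

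Section 2 describes the setting. Section 3 states the uniqueness and asymptotic results. Section 4 treats other robust estimators and portfolios, and Section 5 concludes. All proofs are in Appendix A.

## 2. The Single Index Model

The model writes the return of asset $i$ as $\alpha_i+\beta_iX_M+e_i$, where $X_M$ is the index return and the errors are independent of each other and of $X_M$. The inputs of the mean-variance problem are then

$$\mu_i=\alpha_i+\beta_i\mu_M,\qquad \Sigma_{ij}=\beta_i\beta_j\sigma_M^2+\sigma_i^2\mathbf 1_{\{i=j\}}. \tag{1}$$

Each asset is fitted separately. We therefore consider one response $Y$ and regressors $X\in\mathbb R^p$, $p\ge1$. The single index case is $p=1$.

Unless stated otherwise, we do not assume a regression model. We call the law $Q$ of $(X,Y)$ *log-concave* if it has a log-concave density on $\mathbb R^{p+1}$. Examples are normal and skew-normal laws, uniform laws on convex bodies, and nondegenerate linear images of independent exponential, logistic or Gumbel shocks. Such laws can have nonlinear conditional means and non-constant conditional variances.

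## 3. Uniqueness of the Minimum Pseudodistance Fit

### 3.1. Definitions of the Estimators

Fix $\gamma>0$. For $\theta=(\alpha,\beta,\sigma)$ with $\sigma>0$, put

$$s=\frac{\sigma}{\sqrt\gamma},\qquad R=\frac{Y-\alpha-\beta^TX}{s},\qquad W=e^{-R^2/2},\qquad F(\alpha,\beta,s)=E\,W .$$

The population version of the method in [1] maximizes

$$J=\log F-\frac{\gamma}{1+\gamma}\log s. \tag{2}$$

The stationary points of $J$ are the solutions of

$$E[WR]=0,\qquad E[WRX]=0,\qquad E\Big[W\Big(R^2-\frac{\gamma}{1+\gamma}\Big)\Big]=0. \tag{3}$$

Replacing expectations by sample means gives Equations (19)–(21) of [1].

The *reweighting iteration* starts from $\theta$ and computes the least squares fit with weights $W$. It then sets the new $\sigma^2$ equal to $1+\gamma$ times the weighted residual variance.

### 3.2. Uniqueness at Log-Concave Laws

**Theorem 1.** *Let $Q$ be log-concave and $0<\gamma\le0.9$. Then (3) has exactly one solution $\theta_0$. It is the global maximizer of $J$, and the Hessian of $J$ there is negative definite. The population reweighting iteration converges to $\theta_0$ from every starting point.*

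The theorem rests on the following inequality, whose decimal coefficients are exact.

**Proposition 1.** *Let $(Z,R)$ be a centered random vector with density proportional to $q(z,r)e^{-r^2/2}$, where $q$ is a log-concave probability density on $\mathbb R^2$. Put $v=EZ^2$, $c=ER^2$ and $\rho=EZR$. For every real $b$,*

$$\operatorname{Var}\big(R(Z+b)\big)\le b^2+0.36v+0.4cv+0.196v^2+0.464c+0.152c^2+1.392\rho^2. \tag{4}$$

### 3.3. Failure for Large γ

Let $E_1,E_2$ be independent standard exponential variables, and let $Q_*$ be the law of

$$(X,Y)=(E_1-E_2,\ E_1+E_2).$$

Its density $\frac12e^{-y}\mathbf 1_{\{|x|\le y\}}$ is log-concave.

**Theorem 2.** *At $Q_*$, for every $\gamma\ge5/3$, the criterion $J$ has two global maximizers $(\alpha,\pm\beta,\sigma)$ with $\beta\ne0$. System (3) has at least three solutions.*

### 3.4. Two Settings with No Restriction on γ

Among log-concave laws, failure requires both asymmetry and a departure from the linear model with independent errors.

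**Theorem 3.** *System (3) has exactly one solution for every $\gamma>0$ in each of the following cases.*

*(a) $Q$ is log-concave and symmetric about a point.*

*(b) $Y=\alpha_0+\beta_0^TX+e$, where $E|X|<\infty$, $X$ is not concentrated on an affine hyperplane, and $e$ is independent of $X$ with a density $q$ such that $1/q:\mathbb R\to(0,\infty]$ is convex.*

*In case (b), the solution has $\beta=\beta_0$.*

Case (b) includes log-concave errors, and Student and Pareto errors with any positive tail index. Case (a) applies to the difference of two independent observations from any log-concave law. Applying (3) to pairwise differences, as generalized S-estimators do [20], therefore gives a unique slope at every log-concave law for every γ.

### 3.5. Asymptotic Properties

The sample criterion is unbounded, since it tends to infinity as $\sigma\to0$ along any fit passing through an observation. Such degenerate fits must be excluded, and a fixed lower bound on the average weight suffices. Write

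$$\Psi=W\Big(R,\ RX^T,\ R^2-\frac{\gamma}{1+\gamma}\Big)^T.$$

**Theorem 4.** *Let the observations be i.i.d. from a log-concave law, and let $0<\gamma\le0.9$. Almost surely, for all sufficiently large $n$, the sample version of (3) has exactly one solution $\widehat\theta_n$ with $n^{-1}\sum_jW_j\ge1/6$. Moreover, $\widehat\theta_n\to\theta_0$ almost surely, and*

$$\sqrt n(\widehat\theta_n-\theta_0)\to\mathcal N\big(0,\,H^{-1}\Lambda(H^{-1})^T\big)$$

*in distribution. Here $\Lambda=E\Psi\Psi^T$ and $H=E\,\partial\Psi/\partial\theta$ are evaluated at $\theta_0$, and $H$ is nonsingular.*

**Remark 1.** The separation condition (25) of [1] cannot hold on the whole parameter space, because $E\Psi\to0$ as $|\alpha|\to\infty$. Under the assumptions of Theorem 1, separation holds on every compact set. The weight restriction in Theorem 4 supplies the compactness.

## 4. Applications

### 4.1. Comparisons with Other Robust Estimators

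The comparisons in [1] involve density power divergence estimators [21], S-estimators and the least median of squares [22].

- The density power divergence fit with parameter $a>0$ maximizes $s^{-a}\big(F-a(1+a)^{-3/2}\big)$, where $s=\sigma/\sqrt a$.
- The S-fit with loss $1-e^{-t^2/2}$ and breakdown parameter $\varepsilon$ minimizes the scale $s(\alpha,\beta)$ defined by $F=1-\varepsilon$.
- The least median of squares fit minimizes the median of $|Y-\alpha-\beta^TX|$.

**Theorem 5.** *(a) At every log-concave law, the density power divergence criterion with $0<a\le0.8$ has exactly one stationary point, which is its global optimum. The same holds for the above S-criterion with $0<\varepsilon\le0.2$.*

*(b) At $Q_*$, neither the above S-fit with $\varepsilon=1/2$ nor the least median of squares fit is unique.*

### 4.2. Robust Portfolios

Suppose that each of finitely many assets has a log-concave joint law with the index, that the days are i.i.d., and that $\gamma\le0.9$. By Theorem 4, the estimates of $\alpha_i,\beta_i,\sigma_i$ converge almost surely. So do the median and the median absolute deviation of the index, which [1] uses for $\mu_M$ and $\sigma_M$.

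The limiting matrix in (1) is positive definite. Hence, for a fixed risk aversion, the estimated mean-variance portfolio has a unique limit even if the single index model is false. For $\gamma\ge5/3$, Theorem 2 shows that the criterion may fail to determine even the sign of a beta.

## 5. Conclusions

At log-concave laws, minimum pseudodistance regression with $\gamma\le0.9$ has a single population root, and reweighting finds it from any starting point. For each $\gamma\ge5/3$, uniqueness can already fail with one regressor. We have not determined the exact threshold. Log-concave laws have light tails, and our only result for heavy tails, Theorem 3(b), requires independent errors.

## Appendix A. Proof of the Results

We use the coordinates $(\alpha,\beta,\log s)$. We also use the standard fact that marginals and convolutions preserve log-concavity [23].

A log-concave density has an exponentially decaying majorant. Its projections on unit vectors therefore have uniformly bounded densities, and

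$$F\le\min\Big\{1,\ \frac{Cs}{\sqrt{1+|\beta|^2}}\Big\}. \tag{A1}$$

Also $F\to0$ as $|\alpha|\to\infty$, uniformly for bounded $\beta$ and $s$. Since $0<\gamma/(1+\gamma)<1$, all superlevel sets of $J$ are compact.

**Lemma A1.** *Suppose that a smooth function on a connected open subset of Euclidean space has compact superlevel sets and a negative definite Hessian at each stationary point. Then it has exactly one stationary point.*

**Proof.** Every gradient ascent trajectory stays in a compact set, and its limit points are stationary. Each stationary point attracts a neighborhood of itself, so every trajectory converges. The basins of attraction are open and disjoint, and they cover the domain. By connectedness there is only one. □

Call $(\alpha,\beta,s)$ a *weighted fit* if the first two equations of (3) hold. At such a point, put $d\nu=W\,dQ/F$ and $c=E_\nu R^2$. The third equation says that $c=\gamma/(1+\gamma)$.

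Along a line in our coordinates, the residual is $R_t=e^{at}(R+t\ell(X))$ with $\ell$ affine. Put $Z=aR+\ell(X)$. Then $E_\nu R\ell(X)=0$ and $E_\nu RZ=ac$. Differentiating twice at $t=0$ gives

$$(\log F)''=\mathcal H(Z):=\operatorname{Var}_\nu(RZ)-E_\nu Z^2-\frac{(E_\nu RZ)^2}{c}. \tag{A2}$$

Directions correspond bijectively to affine functions $Z$ of $(X,Y)$.

**Proof of Proposition 1.**

*Step 1: the moment map.* Convolve $q$ with a narrow Gaussian, restrict it to a large disc, multiply by $e^{-r^2/2}$, normalize and recenter. Moments up to order four converge under this approximation. We may therefore assume that the law is centered and has density $e^{-U}$ on a disc $K$, with $U$ smooth near $\overline K$ and

$$D^2U\succeq e_re_r^T,\qquad e_r=(0,1)^T.$$

We use the following published result ([24]; [13], Section 1). For such a law, there is a smooth convex $\varphi$ on $\mathbb R^2$ whose gradient is a diffeomorphism onto $K$ and transports the probability measure $e^{-\varphi(y)}dy$ to that law. Its Hessian $\tau=D^2\varphi$ is positive definite and bounded, and

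$$\log\det\tau=-\varphi+U(\nabla\varphi).$$

We realize $(Z,R)$ as $\nabla\varphi$, and take expectations under $e^{-\varphi}dy$. For $g$ smooth on $\overline K$, integration by parts gives

$$E[Zg]=E[\tau_{zz}g_z+\tau_{zr}g_r],\qquad E[Rg]=E[\tau_{zr}g_z+\tau_{rr}g_r].$$

In particular, $E\tau=S:=\begin{pmatrix}v&\rho\\ \rho&c\end{pmatrix}$.

*Step 2: a matrix inequality.* Let $B$ be a constant positive definite matrix, and put $h=\tau e_r$. We claim that

$$E\operatorname{tr}(B\tau B\tau)+E\,h^TB\tau Bh\le2\operatorname{tr}(BSBS). \tag{A3}$$

Write $\tau^{ij}$ for the entries of $\tau^{-1}$, and sum over repeated indices. By the Monge–Ampère equation,

$$\mathcal Lg:=e^{\varphi}\partial_i(e^{-\varphi}\tau^{ij}\partial_jg)=\tau^{ij}\partial_{ij}g-U_i(\nabla\varphi)\partial_ig .$$

This operator is symmetric on compactly supported functions, with energy density $\Gamma(g)=\tau^{ij}\partial_ig\,\partial_jg$. Differentiating the Monge–Ampère equation twice yields

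$$\mathcal L\tau=-\tau+M+\tau(D^2U)\tau,\qquad M_{ij}=\operatorname{tr}(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau).$$

Put $G=\frac12\operatorname{tr}(B\tau B\tau)$ and $\mathcal D=\tau^{kl}\operatorname{tr}(B\,\partial_k\tau\,B\,\partial_l\tau)\ge0$. Then

$$\mathcal LG=-2G+\mathcal D+\operatorname{tr}(B\tau BM)+\operatorname{tr}(\tau B\tau B\tau\,D^2U).$$

The last term is at least $h^TB\tau Bh$.

The two middle terms are tensor contractions. To compare them at a given point, choose linear coordinates in which $\tau=I$ and $B=\operatorname{diag}(b_i)$ there. Symmetry of the third derivatives gives

$$\operatorname{tr}(B\tau BM)-\mathcal D=\sum_{i,j,k}(b_i^2-b_ib_j)\varphi_{ijk}^2=\frac12\sum_{i,j,k}(b_i-b_j)^2\varphi_{ijk}^2\ge0 .$$

Consequently,

$$\mathcal LG\ge-2G+2\mathcal D+h^TB\tau Bh. \tag{A4}$$

To integrate (A4), take a smooth nonincreasing $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Since $\varphi\to\infty$ at infinity, $\chi_k=\chi(\varphi/k)$ has compact support. Let $\eta_k(t)=\int_t^\infty k^{-2}\chi'(u/k)^2du$, which is $O(1/k)$ uniformly. The function $\mathcal L\varphi=2-\nabla U(\nabla\varphi)\cdot\nabla\varphi$ is bounded, so

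$$E\,\Gamma(\chi_k)=E[\eta_k(\varphi)\mathcal L\varphi]=O(1/k).$$

Also $G$ is bounded, and $\Gamma(G)\le2G\mathcal D$ by Cauchy–Schwarz. Put $I_k=E[\chi_k^2(2\mathcal D+h^TB\tau Bh)]$. Multiplying (A4) by $\chi_k^2$ and integrating by parts gives

$$I_k\le2EG+O(k^{-1/2})I_k^{1/2}.$$

Thus $I_k$ is bounded, and Fatou's lemma gives

$$2E\mathcal D+E\,h^TB\tau Bh\le2EG .$$

The Brascamp–Lieb inequality [23] states that $\operatorname{Var}g\le E\,\Gamma(g)$. Summing it over the entries of $B^{1/2}\tau B^{1/2}$ gives

$$2EG-\operatorname{tr}(BSBS)\le E\mathcal D.$$

The last two inequalities prove (A3).

*Step 3: fluctuations of $\tau$.* Take $B=\operatorname{diag}(1/3,1)$. Expanding $(Bh-\frac23e_r)^T\tau(Bh-\frac23e_r)\ge0$ gives

$$h^TB\tau Bh\ge\tfrac49\tau_{zr}^2+\tfrac43\tau_{rr}^2-\tfrac49\tau_{rr}.$$

Substitute this in (A3) and multiply by 9:

$$E[\tau_{zz}^2+10\tau_{zr}^2+21\tau_{rr}^2]\le2v^2+12\rho^2+18c^2+4c .$$

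With $\delta=\tau-S$, this becomes

$$E[\delta_{zz}^2+10\delta_{zr}^2+21\delta_{rr}^2]\le v^2+2\rho^2-3c^2+4c. \tag{A5}$$

*Step 4: the variance.* Let $f=r(z+b)$. Let $u$ be the smooth solution on $\overline K$ of

$$\Delta u-\nabla U\cdot\nabla u=-(f-Ef)$$

with zero Neumann data. Integration by parts gives $\operatorname{Var}f=E\,\nabla f\cdot\nabla u$. The weighted Reilly formula [25], whose boundary term is nonnegative on a convex domain, gives

$$\operatorname{Var}f\ge E\big[\|D^2u\|_{HS}^2+\nabla u^T(D^2U)\nabla u\big]\ge E[u_{zz}^2+2u_{zr}^2+u_{rr}^2+u_r^2].$$

Therefore

$$\operatorname{Var}f\le2E[Ru_z+(Z+b)u_r]-E[u_{zz}^2+2u_{zr}^2+u_{rr}^2+u_r^2].$$

Split $Z+b=0.4Z+(0.6Z+b)$. By Step 1,

$$E[Ru_z+0.4Zu_r]=E[\tau_{zr}u_{zz}+(\tau_{rr}+0.4\tau_{zz})u_{zr}+0.4\tau_{zr}u_{rr}].$$

Completing the four squares yields

$$\operatorname{Var}f\le b^2+0.36v+E\big[1.16\tau_{zr}^2+\tfrac12(0.4\tau_{zz}+\tau_{rr})^2\big].$$

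The last expectation is the sum of $1.16\rho^2+\frac12(0.4v+c)^2$ and the expectation of the same quadratic form in $\delta$. Since $\frac12(0.16+\frac1{21})<0.116$, Cauchy–Schwarz gives

$$1.16\delta_{zr}^2+\tfrac12(0.4\delta_{zz}+\delta_{rr})^2\le0.116(\delta_{zz}^2+10\delta_{zr}^2+21\delta_{rr}^2).$$

Applying (A5) and collecting terms proves (4). □

**Lemma A2.** *If $Q$ is log-concave, then $\mathcal H$ is negative definite at every weighted fit with $c\le9/19$.*

**Proof.** Write $Z=Z_0+b$ with $E_\nu Z_0=0$. If $Z_0=0$, then $\mathcal H(Z)=-(1-c)b^2$.

Otherwise, normalize so that $E_\nu Z_0^2=1$. If $Z_0$ is not proportional to $R$, then $(Z_0,R)$ has a log-concave density under $Q$, and Proposition 1 applies under $\nu$. By (A2),

$$\mathcal H(Z)\le-0.444+0.864c+0.152c^2+(1.392-1/c)\rho^2\le-0.0006 .$$

By continuity, this bound also holds when $Z_0$ is proportional to $R$. □

**Proof of Theorem 1.** Every solution of (3) is a weighted fit with $c=\gamma/(1+\gamma)\le9/19$. The functions $J$ and $\log F$ have the same Hessian in our coordinates. Lemmas A1 and A2 give uniqueness and nondegeneracy. The global maximum exists by compactness, so it is attained at $\theta_0$.

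For the iteration, let $\nu$ be the weighted law at $\theta$. Jensen's inequality gives

$$J(\theta')-J(\theta)\ge\tfrac12E_\nu[R_\theta^2-R_{\theta'}^2]-\frac{\gamma}{1+\gamma}\log\frac{s'}s .$$

The right side vanishes at $\theta'=\theta$, and its unique maximizer is the reweighting update $T\theta$. Thus $T$ strictly increases $J$ except at solutions of (3).

The map $T$ is continuous and the iterates stay in a compact set. Every limit point $\theta$ therefore satisfies $J(T\theta)=J(\theta)$, and so equals $\theta_0$. □

**Proof of Theorem 2.** Under $Q_*$ we have $X=YT$, where $Y$ has density $ye^{-y}$ and $T$ is independent of $Y$ and uniform on $[-1,1]$. Hence $J$ is even in $\beta$.

Consider a weighted fit with $\beta=0$. Under $\nu$, the variable $y=Y/s$ has density proportional to $ye^{-(y-\kappa)^2/2}$ on $(0,\infty)$, where $\kappa=\alpha/s-s$. Its mean is $\mu=\alpha/s$, its variance is $c$, and $R=y-\mu$. Integration by parts gives

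$$E_\nu y^{j+1}=\kappa E_\nu y^j+(j+1)E_\nu y^{j-1},\qquad j\ge0 .$$

Put $m=\mu^2$ and $N=2-2c-c^2$. The recursion gives $\mu(\mu-\kappa)=2-c$ and

$$D:=3\mathcal H(X/s)=E_\nu[(R^2-1)y^2]=\frac{c(2-c)^2}{m}-N,\qquad E_\nu R^3=\frac{m(1-c)-c(2-c)}{\mu}.$$

The same recursion shows that $E_\nu R^3=\det(E_\nu y^{i+j-1})_{i,j=0}^2$. This is a Gram determinant, so it is positive. In particular, $c<1$.

Since $d\mu/d\kappa=c$ and $dc/d\kappa=E_\nu R^3>0$, we may use $c$ as the parameter. Then

$$\frac{m'}m=\frac{2c}{m(1-c)-c(2-c)} .$$

Suppose that $D=0$ at some $c\ge0.6$. Then $0<N\le0.44$ and $m=c(2-c)^2/N$. It follows that

$$D'=2+2c+N\Big(\frac1c-\frac2{2-c}\Big)-\frac{2N^2}{c(2-c)(2c-1)}\ge3.2-0.44-2.31>0 .$$

Thus, once $D$ is positive in this range, it stays positive.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Then

$$\mu=\kappa+\frac{\Phi(\kappa)}{\kappa\Phi(\kappa)+\phi(\kappa)} .$$

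At $\kappa=1.02$ we have $\Phi=0.846136$ and $\phi=0.237132$ to six decimals. These give $\mu=1.78908\ldots$, $c=0.6240\ldots$ and $D>0.006$. Hence $D>0$ for all $\kappa\ge1.02$, and in particular whenever $c\ge5/8$.

For $\gamma\ge5/3$, no solution of (3) with $\beta=0$ is therefore a local maximum. Global maximizers exist, so they occur in pairs with nonzero slopes. A maximizer of $J$ restricted to $\beta=0$ is a third solution, by symmetry. □

**Proof of Theorem 3.** (a) Put the center of symmetry at the origin. For fixed $\beta$ and $s$, the function $\log F$ is even, concave, analytic and nonconstant in $\alpha$. Every root therefore has $\alpha=0$.

Write $\xi=(-\beta,1)/s$, with last coordinate $\xi_Y>0$, and regard $F$ as a function of $\xi$. We claim that $1/F$ is convex. For a direction $\zeta$ not parallel to $\xi$, let $q$ be the even log-concave density of $(z,r)=(\zeta\cdot(X,Y),\ \xi\cdot(X,Y))$. The function

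$$A(z,r,w)=q(z,r)^{-1/3}e^{(r+w)^2/6}$$

is convex. By symmetry we may integrate over $z>0$ only. Substituting $z=1/u$ and $r=y/u$ gives

$$F(\xi+t\zeta)=2\int_0^\infty\!\!\int_{\mathbb R}\big[uA(1/u,y/u,t/u)\big]^{-3}dy\,du .$$

The bracket is a perspective of $A$, so it is convex in $(u,y,t)$. The Borell–Brascamp–Lieb theorem [23] says that integrating out two variables of a $(-1/3)$-concave function gives a $(-1)$-concave function. This proves the claim, and parallel directions follow by continuity.

Let $\xi_0$ be a root, $c=\gamma/(1+\gamma)$ and $\lambda=e^{-J(\xi_0)}$. The convex function $1/F-\lambda\xi_Y^c$ vanishes with its gradient at $\xi_0$. It is therefore nonnegative, so every root maximizes $J$.

If there were two roots, this function would vanish on the segment joining them. Strict concavity of $t^c$ would force $\xi_Y$, and hence $F$, to be constant there. By analyticity $F$ would be constant on the whole line, contradicting (A1).

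(b) The density $q$ is unimodal. It is bounded, since a convex $1/q$ that approaches zero at a finite point would make $q$ non-integrable. Monotone integrable tails also give $|x|q(x)\to0$.

Let $g_s(a)=Ee^{-(e-a)^2/(2s^2)}$. At a zero of $g_s'$, rescale so that $a=0$ and $s=1$. For a mode $x_0$ of $q$, the measure $-(x-x_0)\,dq$ is nonnegative and nonzero. Integrating $e^{-x^2/2}$ against it gives $c=E_\nu R^2<1$, that is, $g_s''<0$. Thus $g_s'$ has a single zero $a(s)$, where it changes from positive to negative.

Put $\ell(X)=\alpha-\alpha_0+(\beta-\beta_0)^TX$. The first two equations of (3) imply

$$E\big[g_s'(\ell(X))(\ell(X)-a(s))\big]=0.$$

The integrand is negative unless $\ell(X)=a(s)$. Hence $\beta=\beta_0$, and it remains to treat location and scale.

Normalize a root as above, and write $m_j=E_\nu R^j$ and $x_0=-m_3/(1-c)$. On each side of $x_0$, the function $|x-x_0|^{1-c}q(x)$ is a concave function divided by a convex one, so it is unimodal. It tends to zero at $x_0$ and at infinity. Hence there are $x_1<x_0<x_2$ such that the signed measure

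$$d\pi=-(x-x_0)\,dq-(1-c)q\,dx$$

is nonpositive on $(x_1,x_2)$ and nonnegative outside $[x_1,x_2]$. It is not concentrated on $\{x_1,x_2\}$, since that would force $q=0$ almost everywhere. Thus

$$\int(x-x_1)(x-x_2)e^{-x^2/2}d\pi>0 .$$

For a polynomial $P$, integration by parts gives

$$\frac1F\int Pe^{-x^2/2}d\pi=E_\nu\big[(R-x_0)(P'(R)-RP(R))+cP(R)\big].$$

This vanishes for $P=1$ and $P=x$. It is therefore positive for $P=x^2$, which reads

$$2c+c^2-m_4-\frac{m_3^2}{1-c}>0.$$

By (A2), the location-scale Hessian is $\begin{pmatrix}c-1&m_3\\ m_3&m_4-c^2-2c\end{pmatrix}$, so it is negative definite. Superlevel sets are compact because $F\le\min\{1,Cs\}$. Lemma A1 completes the proof. □

**Proof of Theorem 4.** We first show that $F_0:=F(\theta_0)>1/6$. Let $v$ be the least squares residual variance, and put $c=\gamma/(1+\gamma)$. Compare $\theta_0$ with the least squares fit at $s^2=v/c$. Jensen's inequality gives

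$$F_0\ge(c/e)^{c/2}(s_0/\sqrt v)^c.$$

A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation ([26], Lemma 5.5). Hence $F_0\le\sqrt{2\pi}\,s_0/\sqrt v$. Combining the two bounds yields

$$F_0\ge\Big(\frac{c}{2\pi e}\Big)^{\gamma/2}>0.19,$$

since the middle expression decreases in $\gamma$ and exceeds 0.19 at $\gamma=0.9$.

Next consider sample roots with average weight at least $1/6$. Their weighted second moments are at most six times the sample second moments, so they are almost surely bounded.

Choose $\eta>0$ so that every slab of half-width $\eta$ has $Q$-probability at most $1/24$. Slabs form a Vapnik–Chervonenkis class, so almost surely their empirical probabilities are eventually all at most $1/12$. At least half of the total weight then lies outside any such slab. The weighted covariance matrix of $(X,Y)$ is therefore at least $(\eta^2/2)I$.

By (3), a root is a continuous function of its weighted mean and covariance matrix. All these roots thus eventually lie in a fixed compact set, which we enlarge to contain a neighborhood of $\theta_0$.

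On this set, the sample criterion and its first two derivatives converge uniformly, almost surely, because $Q$ has all moments. By Theorem 1, $\nabla J$ is bounded away from zero outside any small ball around $\theta_0$, and $J$ is strongly concave inside it. The sample criterion therefore eventually has exactly one stationary point in the set. This point converges to $\theta_0$, and its average weight converges to $F_0>1/6$.

Finally, $E\Psi$ is an invertible matrix multiple of $\nabla J$, so $H$ is nonsingular. A Taylor expansion of the sample equations and the central limit theorem give the stated limit. □

**Proof of Theorem 5.** (a) Jensen's inequality gives $1/F=E_\nu e^{R^2/2}\ge e^{c/2}$.

Put $k=a(1+a)^{-3/2}$. A stationary point of the density power divergence criterion is a weighted fit with $c=a(1-k/F)$. In particular, $F>k$. If $c>9/19$, then $1/F>1.26$, and $a\le0.8$ would give

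$$c<a-0.52a^2\le0.4672<9/19,$$

a contradiction. Lemma A2 therefore applies at every stationary point.

On $\{F>k\}$, consider $\log(F-k)-a\log s$. The first term is an increasing concave function of $\log F$, so the Hessian is negative definite at every stationary point. Superlevel sets are compact by (A1). The domain is connected, because $F$ increases to 1 as $s\to\infty$, locally uniformly in $(\alpha,\beta)$. Lemma A1 gives the claim.

At a stationary point of the S-scale, $c\le-2\log0.8<9/19$. Implicit differentiation gives

$$D^2\log s=-c^{-1}D^2_{\alpha,\beta}\log F\succ0.$$

Sublevel sets of $s$ are compact by (A1). Apply Lemma A1 to $-\log s$.

(b) Both scales attain their minima and are even in $\beta$. It suffices to exclude a minimizer with $\beta=0$.

For the S-fit, use the notation of the proof of Theorem 2. The scale $s=\mu-\kappa$ decreases in $\kappa$, because $c<1$. At a weighted fit, log-concavity in $\alpha$ gives $F=\max_\alpha F(\alpha,0,s)$, which increases in $s$. Explicitly,

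$$F=s^2e^{(\kappa^2-\mu^2)/2}\sqrt{2\pi}\,\big(\kappa\Phi(\kappa)+\phi(\kappa)\big).$$

This exceeds 0.55 at $\kappa=1.02$. Thus $F=1/2$ forces $\kappa>1.02$ and $D>0$. A small nonzero slope then increases $F$ and reduces the S-scale.

For the least median of squares, a minimizer with $\beta=0$ gives a shortest interval $[y_1,y_2]$ with probability $1/2$ for $Y$. Its endpoints satisfy $y_1e^{-y_1}=y_2e^{-y_2}$. Its length $L$ is less than 2.5, since $P(Y\le2.5)>1/2$. Hence $y_1+y_2=L\coth(L/2)<3$.

The probability of $\{y_1\le Y(1-\beta T)\le y_2\}$ is even in $\beta$. Its second derivative at zero is

$$\tfrac13\,y_1e^{-y_1}L\,(3-y_1-y_2)>0 .$$

A slightly tilted strip therefore has probability above $1/2$ and can be narrowed, a contradiction. □

## References

1. Toma, A.; Fulga, C. Robust estimation for the single index model using pseudodistances. *Entropy* **2018**, *20*, 374.
2. Sharpe, W.F. A simplified model for portfolio analysis. *Manag. Sci.* **1963**, *9*, 277–293.
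3. Jones, M.C.; Hjort, N.L.; Harris, I.R.; Basu, A. A comparison of related density-based minimum divergence estimators. *Biometrika* **2001**, *88*, 865–873.
4. Fujisawa, H.; Eguchi, S. Robust parameter estimation with a small bias against heavy contamination. *J. Multivar. Anal.* **2008**, *99*, 2053–2081.
5. Freedman, D.A.; Diaconis, P. On inconsistent M-estimators. *Ann. Stat.* **1982**, *10*, 454–461.
6. Mizera, I. On consistent M-estimators: Tuning constants, unimodality and breakdown. *Kybernetika* **1994**, *30*, 289–300.
7. Fasano, M.V.; Maronna, R.A.; Sued, M.; Yohai, V.J. Continuity and differentiability of regression M functionals. *Bernoulli* **2012**, *18*, 1284–1309.
8. Tatsuoka, K.S.; Tyler, D.E. On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Stat.* **2000**, *28*, 1219–1243.
9. Cordero-Erausquin, D.; Fradelizi, M.; Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **2004**, *214*, 410–427.
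10. Cordero-Erausquin, D.; Rotem, L. Improved log-concavity for rotationally invariant measures of symmetric convex sets. *Ann. Probab.* **2023**, *51*, 987–1003.
11. Paouris, G.; Pathak, R. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, **2026**.
12. Barthe, F.; Klartag, B. Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* **2020**, *64*, 1–31.
13. Klartag, B. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*; Lecture Notes in Mathematics 2116; Springer, 2014; pp. 231–260.
14. Fathi, M. Stein kernels and moment maps. *Ann. Probab.* **2019**, *47*, 2172–2185.
15. Chen, Y.; Klartag, B. Digesting the proof of the sharp thin-shell inequality. Preprint, **2026**.
16. Letwin, B. The KLS constant is $O(\log^{1/4}n)$. Preprint, **2026**.
17. Busemann, H. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci. USA* **1949**, *35*, 27–31.
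18. Cordero-Erausquin, D.; Fradelizi, M.; Paouris, G.; Pivovarov, P. Volume of the polar of random sets and shadow systems. *Math. Ann.* **2015**, *362*, 1305–1325.
19. Brehm, U. Convex bodies with non-convex cross-section bodies. *Mathematika* **1999**, *46*, 127–129.
20. Croux, C.; Rousseeuw, P.J.; Hössjer, O. Generalized S-estimators. *J. Am. Stat. Assoc.* **1994**, *89*, 1271–1281.
21. Ghosh, A.; Basu, A. Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.* **2013**, *7*, 2420–2456.
22. Rousseeuw, P.J.; Leroy, A.M. *Robust Regression and Outlier Detection*; Wiley, 1987.
23. Brascamp, H.J.; Lieb, E.H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **1976**, *22*, 366–389.
24. Berman, R.J.; Berndtsson, B. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse Math.* **2013**, *22*, 649–711.
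25. Kolesnikov, A.V.; Milman, E. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* **2017**, *27*, 1680–1702.
26. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
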